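# An elementary proof of the convergence rate of additive wavelet kernel ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Touzani and Busby for the wavelet kernel ANOVA (WK-ANOVA) estimator, after correcting one misprinted exponent. The setting is theirs: an additive regression function in the wavelet model space of smoothness $s>1/2$, an arbitrary deterministic design, Gaussian noise, and error measured at the design points. The proof uses no entropy, chaining, peeling or union bound. Its only limit theorem is the strong law of large numbers. Both cases of the theorem follow from one inequality, which holds for all values of the smoothing parameter simultaneously.

*Keywords:* Wavelet, Additive model, Penalized least squares, Irregular design, Rate of convergence.

## 1. Introduction

Suppose that an additive function $f_0$ on $[0,1]^d$ is observed through

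$$y_i=f_0(\boldsymbol x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the points $\boldsymbol x_i$ are deterministic and the errors are independent $N(0,\sigma^2)$ variables.

Several estimators for this problem penalize a sum of Hilbert norms. Lin and Zhang (2006) introduced such a penalty for smoothing splines, and Amato et al. (2006) used one for univariate wavelet regression on an irregular design. Touzani and Busby combined these constructions in WK-ANOVA. Their main theoretical result, Theorem 3.2, bounds its error for any design. In particular, it gives the rate $n^{-s/(2s+1)}$ when $f_0$ has finite penalty and the smoothing parameter is suitably chosen.

Their proof follows that of Lin and Zhang. It takes an entropy estimate from Amato et al. (2006) and applies Theorem 10.2 of van de Geer (2000), which rests on chaining and peeling. Van de Geer and Lederer (2013) develop the entropy approach for the Lasso.

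The closest precedent for our argument is the projection method of Dalalyan et al. (2017); see also Ortelli and van de Geer (2019, Theorem 2.2). There the noise is projected on the span of a few columns of the design matrix, and this projection is treated as part of the signal. The remainder is controlled by Gaussian tail estimates and a union bound over the columns. The resulting bounds concern a subspace fixed in advance, and require the smoothing parameter to exceed a threshold containing a logarithm. We borrow the splitting of the noise from this work. Describing a dictionary by the decay of its norms is also an old idea, used for entropy estimates by Ball and Pajor (1990).

Our simplification is that the remainder needs no probabilistic estimate of its own. We sort the weighted wavelets by empirical norm. The $m$th one has norm $O(m^{-s})$, and it lies in the span of the first $m$, where the noise has norm $O_p(\sqrt{m/n})$. The product of these bounds decreases in $m$ because $s>1/2$. The Cauchy–Schwarz inequality therefore controls all the remaining wavelets at once.

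Section 2 introduces the wavelets and two lemmas. Section 3 states the results, and Section 4 extends them to blockwise penalties. All proofs are collected at the end.

## 2. Wavelet expansion and design

### 2.1. The additive wavelet space

Let $\psi$ be a bounded, compactly supported orthonormal wavelet, such as a Daubechies wavelet (Daubechies, 1992). Its periodized dilates and translates are

$$\psi_{j,k}(x)=2^{j/2}\sum_{p\in\mathbb Z}\psi\big(2^j(x+p)-k\big),\qquad j\ge0,\quad 0\le k<2^j .$$

The constant $A=\sup_x\sum_{k\in\mathbb Z}|\psi(x-k)|$ is finite, and

$$\sum_k\psi_{j,k}(x)^2\le\Big(\sum_k|\psi_{j,k}(x)|\Big)^2\le A^22^j. \tag{2}$$

Fix $s>1/2$ and a maximum resolution $J$, which may be finite or infinite and may depend on $n$. For each index $g=(l,j,k)$ with $1\le l\le d$, $0\le j<J$ and $0\le k<2^j$, put

$$h_g(\boldsymbol x)=2^{-js}\psi_{j,k}(x^{(l)}).$$

The additive model space is

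$$\mathcal F=\Big\{f=b+\sum_gc_gh_g:\ b\in\mathbb R,\ \sum_gc_g^2<\infty\Big\}.$$

By (2) and the Cauchy–Schwarz inequality, these series converge absolutely at every point. This is the space of Touzani and Busby with weights $\Gamma_j=2^{2js}$, and the $h_g$ are orthonormal for its reproducing kernel inner product. Finite $J$ gives their truncated space. For $J=\infty$ and sufficiently regular $\psi$, each component ranges over the periodic Sobolev space $B^s_{2,2}$.

### 2.2. Sorting the wavelets

We identify a function with its vector of values at the design points, and write

$$\langle u,v\rangle_n=\frac1n\sum_{i=1}^nu_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n .$$

Set

$$\kappa=\frac{A^2}{1-2^{1-2s}},\qquad C=\sqrt\kappa\,(3d)^s .$$

**Lemma 2.1.** *For any design, the nonzero vectors $h_g\in\mathbb R^n$ can be listed, with multiplicity, as $w_1,w_2,\dots$ so that $\|w_m\|_n\le Cm^{-s}$ for all $m$.*

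If the list is finite, we continue it with zero vectors. For $m\ge1$, let $\Pi_m$ be the orthogonal projection of $\mathbb R^n$ onto $\operatorname{span}\{\mathbf 1,w_1,\dots,w_m\}$. The noise will enter our bounds only through

$$Z_n=\sup_{m\ge1}\sqrt{n/m}\,\|\Pi_m\varepsilon\|_n . \tag{3}$$

**Lemma 2.2.** *Under model (1), $Z_n=O_p(1)$, uniformly in the design and in $J$.*

## 3. Convergence of the wavelet kernel ANOVA

### 3.1. Definition

The projection of $f\in\mathcal F$ on the wavelet with index $g$ has reproducing kernel norm $|c_g|$. The WK-ANOVA penalty, denoted $R_q$ by Touzani and Busby, is therefore

$$R(f)=\sum_g|c_g|.$$

With $\mathbf Y=(y_1,\dots,y_n)^T$ and $\lambda>0$, the estimator $\hat f$ is any minimizer over $\mathcal F$ of

$$\|\mathbf Y-f\|_n^2+\lambda^2R(f). \tag{4}$$

This is their criterion (10) in the additive model.

### 3.2. Rate of convergence

The following inequality is deterministic and makes no assumption on $f_0$.

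**Theorem 3.1.** *In the setting of Section 2, for every noise vector, every $\lambda>0$ and every $f\in\mathcal F$,*

$$\|\hat f-f_0\|_n\le\|f-f_0\|_n+\lambda\sqrt{2R(f)}+\frac{2Z_n}{\sqrt n}\left\{1+\Big(\frac{2CZ_n}{\sqrt n\,\lambda^2}\Big)^{1/(2s-1)}\right\}. \tag{5}$$

Taking $f=f_0$ gives the theorem of Touzani and Busby. In its statement, $d$, $s$, $\psi$, $\sigma$ and $f_0$ are fixed, while the design and $J$ may vary with $n$.

**Theorem 3.2.** *Assume model (1) with $f_0\in\mathcal F$ and $s>1/2$. Let $\hat f$ minimize (4) with $\lambda=\lambda_n>0$, which may depend on the data.*

*(i) If $f_0$ is not constant and $\lambda_n^{-1}=O_p(n^{s/(2s+1)})\,R^{(2s-1)/(4s+2)}(f_0)$, then*

$$\|\hat f-f_0\|_n=O_p(\lambda_n)\,R^{1/2}(f_0).$$

*(ii) If $f_0$ is constant, then*

$$\|\hat f-f_0\|_n=O_p\big(\max\{n^{-s/(2s-1)}\lambda_n^{-2/(2s-1)},\ n^{-1/2}\}\big).$$

As in the original statement, (i) has content only when $R(f_0)<\infty$. This is automatic for finite $J$.

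**Remark.** Touzani and Busby print $n^{s/(2s-1)}$ in the hypothesis of (i). Theorem 2 of Lin and Zhang (2006), which they adapt, has $n^{s/(2s+1)}$, and this is the exponent that yields the rate they announce.

The printed version is false for $\sigma>0$. Since the intercept is not penalized, the residuals have mean zero, so

$$\|\hat f-f_0\|_n\ge|\langle\hat f-f_0,\mathbf 1\rangle_n|=|\bar\varepsilon|,\qquad \sqrt n\,\bar\varepsilon\sim N(0,\sigma^2).$$

The printed hypothesis would allow $\lambda_n=n^{-s/(2s-1)}$ and give an error $o_p(n^{-1/2})$, a contradiction. The same lower bound shows that the Euclidean norm in the theorem must be normalized as in Section 2.2, which is also Lin and Zhang's convention.

## 4. Blockwise penalties

Amato et al. (2006) and Touzani and Busby also group coefficients into blocks. This case is not needed for Theorem 3.2, but it requires only a small change. We replace the sorted wavelets by eigenvectors of the kernel matrix, following the customary use of eigenvalues for kernel classes (Mendelson, 2002).

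**Proposition 4.1.** *Partition the indices $g$ into arbitrary blocks $B$, and replace $R$ by*

$$R^*(f)=\sum_B\Big(\sum_{g\in B}c_g^2\Big)^{1/2}.$$

*Then Theorem 3.1 holds with $C$ replaced by $C^*=C\sqrt{2/(1-2^{1-2s})}$, and $Z_n$ replaced by a variable $Z_n^*$ that also satisfies Lemma 2.2. Consequently, Theorem 3.2 holds for $R^*$.*

## 5. Conclusion

The convergence theorem for additive WK-ANOVA follows from a count of the wavelets with large empirical norm, the law of large numbers and the Cauchy–Schwarz inequality. Because the bound holds for every noise vector and every $\lambda$, data-dependent smoothing parameters need no separate argument. Like the original theorem, the result concerns additive models and the error at the design points.

## Proofs

**Proof of Lemma 2.1.** Let $t>0$. There are $d2^j$ indices at level $j$. Summing geometric series, and using (2) for the second one, gives

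$$\#\{g:2^j<t\}<2dt,\qquad\sum_{g:\,2^j\ge t}\|h_g\|_n^2\le\kappa d\,t^{1-2s}. \tag{6}$$

At most $dt$ terms of the last sum can exceed $\kappa t^{-2s}$. Hence fewer than $3dt$ indices in all satisfy $\|h_g\|_n>\sqrt\kappa\,t^{-s}$. The nonzero vectors can therefore be listed by decreasing norm, and the choice $t=m/(3d)$ gives $\|w_m\|_n\le Cm^{-s}$. □

**Proof of Lemma 2.2.** The ranges of the $\Pi_m$ are deterministic and nested, with dimensions $1\le p_m\le m+1\le2m$. Choose a basis $e_1,\dots,e_n$, orthonormal for $\langle\cdot,\cdot\rangle_n$, whose first $p_m$ vectors span the range of $\Pi_m$ for each $m$. The variables $\xi_i=\sqrt n\langle\varepsilon,e_i\rangle_n$ are independent $N(0,\sigma^2)$. Extend them to an infinite i.i.d. sequence. Then

$$Z_n^2=\sup_{m\ge1}\frac{\xi_1^2+\dots+\xi_{p_m}^2}{m}\le2\sup_{p\ge1}\frac{\xi_1^2+\dots+\xi_p^2}{p}.$$

The right side is almost surely finite by the strong law of large numbers, and its distribution depends only on $\sigma$. □

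**Proof of Theorem 3.1.** Put

$$a=\Big(\frac{2CZ_n}{\sqrt n\,\lambda^2}\Big)^{1/(2s-1)},\qquad r=\lfloor a^2\rfloor+1,\qquad u=\Pi_r\varepsilon,\qquad v=\varepsilon-u .$$

By (3), $\|u\|_n\le Z_n\sqrt{r/n}\le Z_n(1+a)/\sqrt n$.

The vector $v$ is orthogonal to $\mathbf 1,w_1,\dots,w_r$. For $m>r$ we have $w_m=\Pi_mw_m$ and $\Pi_mv=(I-\Pi_r)\Pi_m\varepsilon$. Thus

$$|\langle v,w_m\rangle_n|=|\langle\Pi_mv,w_m\rangle_n|\le\|\Pi_m\varepsilon\|_n\|w_m\|_n\le\frac{CZ_n}{\sqrt n}\,m^{1/2-s}\le\frac{\lambda^2}2,$$

by (3), Lemma 2.1 and $m>a^2$. Summing over the coefficients of $f$ gives

$$2|\langle v,f\rangle_n|\le\lambda^2R(f)\qquad\text{for all }f\in\mathcal F. \tag{7}$$

Since $\mathbf Y=f_0+u+v$, criterion (4) equals, up to a term that does not depend on $f$,

$$\|f-f_0-u\|_n^2+\big\{\lambda^2R(f)-2\langle v,f\rangle_n\big\}.$$

By (7), the expression in braces lies between $0$ and $2\lambda^2R(f)$. Comparing the minimizer $\hat f$ with any $f\in\mathcal F$ therefore gives

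$$\|\hat f-f_0-u\|_n^2\le\|f-f_0-u\|_n^2+2\lambda^2R(f).$$

Taking square roots and using the triangle inequality,

$$\|\hat f-f_0\|_n\le\|f-f_0\|_n+\lambda\sqrt{2R(f)}+2\|u\|_n .$$

The bound on $\|u\|_n$ now yields (5). □

**Proof of Theorem 3.2.** Write $R_0=R(f_0)$ and $\rho_n=n^{-s/(2s-1)}\lambda_n^{-2/(2s-1)}$. Inequality (5) with $f=f_0$, together with Lemma 2.2, gives

$$\|\hat f-f_0\|_n\le\lambda_n\sqrt{2R_0}+O_p(1)\,(n^{-1/2}+\rho_n).$$

If $f_0$ is constant, then $R_0=0$ and this is (ii).

For (i), we may assume $0<R_0<\infty$. The hypothesis says that $T_n=\lambda_n^{-1}n^{-s/(2s+1)}R_0^{-(2s-1)/(4s+2)}$ is $O_p(1)$. Hence both ratios

$$\frac{\rho_n}{\lambda_nR_0^{1/2}}=T_n^{(2s+1)/(2s-1)},\qquad\frac{n^{-1/2}}{\lambda_nR_0^{1/2}}=T_n\,(nR_0^2)^{-1/(4s+2)}$$

are $O_p(1)$, which proves (i). □

**Proof of Proposition 4.1.** On the orthogonal complement of $\mathbf 1$ in $\mathbb R^n$, consider the quadratic form $Q(z)=\sum_g\langle z,h_g\rangle_n^2$. Since $(\sum_gc_g^2)^{1/2}\le R^*(f)$, we have

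$$|\langle z,f\rangle_n|\le Q(z)^{1/2}R^*(f)\qquad\text{for }z\perp\mathbf 1.$$

Let $z_1,\dots,z_{n-1}$ be eigenvectors of $Q$, orthonormal for $\langle\cdot,\cdot\rangle_n$, with eigenvalues $\mu_1\ge\dots\ge\mu_{n-1}$. Set $z_m=0$ and $\mu_m=0$ for $m\ge n$.

Let $m<n$ and $t=m/(3d)$. By (6), the vectors of $\operatorname{span}\{z_1,\dots,z_m\}$ that are orthogonal to every $h_g$ with $2^j<t$ form a subspace of dimension greater than $m-2dt=dt$. The trace of $Q$ on this subspace is at least $dt\,\mu_m$. By Bessel's inequality and (6), it is at most $\kappa d\,t^{1-2s}$. Hence $\mu_m\le C^2m^{-2s}$.

Define $\Pi_m^*$ and $Z_n^*$ as in Section 2.2, with $z_m$ in place of $w_m$. The proof of Lemma 2.2 applies unchanged. For $r\ge1$ and $v=\varepsilon-\Pi_r^*\varepsilon$, grouping the indices $2^ir<m\le2^{i+1}r$ gives

$$Q(v)=\sum_{m>r}\mu_m\langle\varepsilon,z_m\rangle_n^2\le\sum_{i\ge0}C^2(2^ir)^{-2s}\,\|\Pi^*_{2^{i+1}r}\varepsilon\|_n^2\le\frac{(C^*Z_n^*)^2}{n}\,r^{1-2s}.$$

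Choose $r$ as in the proof of Theorem 3.1, using $C^*$ and $Z_n^*$. Then $Q(v)^{1/2}\le\lambda^2/2$, so (7) holds for $R^*$. The rest of the proofs of Theorems 3.1 and 3.2 is unchanged. □

## References

Amato, U., Antoniadis, A., Pensky, M., 2006. Wavelet kernel penalized estimation for non-equispaced design regression. Statistics and Computing 16, 37–55.

Ball, K., Pajor, A., 1990. The entropy of convex bodies with few extreme points. London Mathematical Society Lecture Note Series 158, 25–32.

Dalalyan, A. S., Hebiri, M., Lederer, J., 2017. On the prediction performance of the Lasso. Bernoulli 23(1), 552–581.

Daubechies, I., 1992. Ten Lectures on Wavelets. SIAM.

Lin, Y., Zhang, H. H., 2006. Component selection and smoothing in multivariate nonparametric regression. Annals of Statistics 34(5), 2272–2297.

Mendelson, S., 2002. Geometric parameters of kernel machines. In: Computational Learning Theory (COLT 2002). Springer, 29–43.

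Ortelli, F., van de Geer, S., 2019. Oracle inequalities for square root analysis estimators with application to total variation penalties. arXiv:1902.11192.

Touzani, S., Busby, D. Multivariate wavelet kernel regression method. Preprint, IFP Energies nouvelles.

van de Geer, S., 2000. Empirical Processes in M-Estimation. Cambridge University Press.

van de Geer, S., Lederer, J., 2013. The Lasso, correlated design, and improved oracle inequalities. IMS Collections 9, 303–316. arXiv:1107.0189.
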